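# On the Complexity of Types (D\*) and (BR\*) in Banach Spaces with Separable Dual

Claude

*Autonomous unpublished manuscript*

We measure how far the maximal monotone operators of types (D\*) and (BR\*), which are defined through their extensions to the bidual, are from those of type (D). In a Banach space $X$ with separable dual, the operators of type (D) form a Borel set. We prove that the two smaller classes are Borel if $X^{**}$ is separable and complete coanalytic otherwise. In the latter case, which includes $c_0$, any Borel condition satisfied by all operators of type (D\*) is also satisfied by an operator of type (D) that is not of type (BR\*), and the density property of operators of type (D\*) cannot be tested on a countable set. The obstruction is nonlinear, since the linear operators of type (D\*) form a Borel set in both cases.

*Keywords:* Monotone operator, type (D), type (D\*), type (BR\*), bidual, coanalytic set

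*2020 Mathematics Subject Classification:* 47H05, 46B10, 03E15

## 1. Introduction

The operators of type (D), which originate in the work of J.-P. Gossez [5], retain in an arbitrary Banach space $X$ much of the behaviour that maximal monotone operators have in reflexive spaces. Although their definition involves $X^{**}$, they can be recognized inside $X\times X^*$. Indeed, Marques Alves and Svaiter [11, 12] characterized them by an approximate surjectivity condition, later studied by S. Simons [15] under the name of quasidensity.

M. Rocco [14] considered two subclasses, obtained by requiring Gossez's extension to the bidual to be itself of type (D), or to have the strict Brøndsted-Rockafellar property. He established the implications
$$\text{subdifferential}\ \Longrightarrow\ \text{type }(\mathrm D^*)\ \Longrightarrow\ \text{type }(\mathrm{BR}^*)\ \Longrightarrow\ \text{type }(\mathrm D),\tag{1}$$
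asked whether any of them can be reversed, and proved that an operator $S$ of type (D\*) satisfies
$$\operatorname{cl}\big(\mathcal G(\widetilde S)+\mathcal G(-\widetilde J)\big)=X^{**}\times X^*,\tag{2}$$
where $J$ is the duality mapping and the tilde denotes extension to the bidual. A rotation of the plane shows that the first implication is strict. Bueno and Svaiter [3] found a linear operator on $c_0$ that is of type (D) but not of type (D\*), and their computations also show that it is not of type (BR\*).

These examples leave open whether the two subclasses can be characterized by adding further conditions, of the same nature as quasidensity, to type (D). The present paper gives a lower bound for the complexity of any such characterization. Suppose that $X^*$ is separable, so that the closed subsets of $X\times X^*$ form a standard Borel space. Quasidensity then amounts to countably many conditions, and type (D) is a Borel property. Our main result, Theorem 4.4, states that types (D\*) and (BR\*) are Borel exactly when $X^{**}$ is separable. Otherwise both are complete coanalytic, and no Borel or analytic class contains the first and is contained in the second. It follows that (2) can be tested on a fixed countable set only if $X^{**}$ is separable. Linear examples cannot produce this phenomenon, because the linear operators of type (D\*) form a Borel set. We do not address whether type (BR\*) implies type (D\*).

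The proof builds on some known ideas. Reductions from well-founded trees are a standard tool for classes of Banach spaces, as in Bossard [2]. The tree of vectors that we use is a variant of Stegall's construction [16], and our operators come from a skew kernel on that tree modelled on Gossez's operator [6]. Type (BR) is disproved by the range argument of Bauschke, Borwein, Wang and Yao [1].

Section 2 fixes the notation and states the known results that we need. Section 3 constructs a family of operators indexed by the subsets of the dyadic tree and determines their types. Section 4 proves the matching upper bounds, the main theorem and its consequences.

## 2. Notation and Preliminary Facts

All Banach spaces are real and are regarded as subspaces of their biduals. The closed unit ball of $X$ is $B_X$, the indicator function of a set $C$ is $\delta_C$, and any duality product is denoted by $\pi$ or $\langle\cdot,\cdot\rangle$. For $w=(x,x^*)\in X\times X^*$ and $\alpha,\beta>0$ we set
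$$\|w\|^2=\|x\|^2+\|x^*\|^2,\qquad r(w)=\tfrac12\|w\|^2+\pi(w)\ge0,$$
$$B(w;\alpha,\beta)=\{(y,y^*):\ \|x-y\|<\alpha,\ \|x^*-y^*\|<\beta\}.$$
The same notation is used in $X^*\times X^{**}$. The graph of $T:X\rightrightarrows X^*$ is $\mathcal G(T)$. The duality mapping $J=\partial(\frac12\|\cdot\|^2)$ satisfies $\mathcal G(-J)=\{r=0\}$.

If $T$ is maximal monotone, $\mathcal H_T$ is the family of lower semicontinuous convex functions $h\ge\pi$ on $X\times X^*$ that equal $\pi$ on $\mathcal G(T)$. Each of them equals $\pi$ only there. The family contains $\sigma_T=\operatorname{cl}\operatorname{conv}(\pi+\delta_{\mathcal G(T)})$, and its least element is the Fitzpatrick function [4]
$$\varphi_T(w)=\pi(w)-\inf_{v\in\mathcal G(T)}\pi(w-v).$$

The graph of $\widetilde T:X^{**}\rightrightarrows X^*$ consists of the points monotonically related to $\mathcal G(T)$. The graph of $\overline T:X^{**}\rightrightarrows X^*$ consists of the weak\* $\times$ norm limits of bounded nets in $\mathcal G(T)$.

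**Definition 2.1.** A monotone operator $T$ is of *type (BR)* if $\mathcal G(T)$ meets $B(w;\alpha,\beta)$ whenever $\varphi_T(w)<\pi(w)+\alpha\beta$. A maximal monotone operator $T$ is

(a) of *type (D)* if $\overline T=\widetilde T$;

(b) of *type (BR\*)* if $\overline T^{-1}:X^*\rightrightarrows X^{**}$ is of type (BR);

(c) of *type (D\*)* if $\overline T^{-1}$ is maximal monotone of type (D).

Thus maximality is part of the last three notions. The implications (1) are proved in [14, Section 4].

**Theorem 2.2 ([8, Theorem 4.2], [9, Theorem 1.2], [11, Theorem 4.4]).** *Let $h$ be a proper lower semicontinuous convex function on $X\times X^*$ with $h\ge\pi$ and $h^*\ge\pi$. Then $\{h=\pi\}$ is the graph of a maximal monotone operator of type (D).*

**Theorem 2.3 ([10, Theorem 1.1], see [14, Theorem 2.7]).** *Let $T$ be maximal monotone of type (D). Then $T$ is of type (BR), $\widetilde T^{-1}$ is maximal monotone, $\varphi_{\widetilde T^{-1}}=\sigma_T^*$, and $h^*\in\mathcal H_{\widetilde T^{-1}}$ for all $h\in\mathcal H_T$.*

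**Theorem 2.4 ([12, Theorem 3.6], [9, Theorem 1.2], [11, Theorem 4.4]).**

(a) *A monotone operator $T$ with closed graph is maximal monotone of type (D) if and only if*
$$\inf_{v\in\mathcal G(T)}r(w-v)=0,\qquad\forall w\in X\times X^*.$$
*In this case $\mathcal G(T)+\mathcal G(-J)$ is dense in $X\times X^*$.*

(b) *Let $T$ be maximal monotone and $h\in\mathcal H_T$. Then $T$ is of type (D) if and only if $h^*\ge\pi$, and also if and only if*
$$\inf_{v\in X\times X^*}\{h(v)-\pi(v)+r(w-v)\}=0,\qquad\forall w\in X\times X^*.$$

**Remark 2.5.** In both items it suffices to let $w$ range over a norm dense set. Indeed, each infimum has the form $\inf_v\{\psi(v)+r(w-v)\}$, where $\psi\geq0$ and $\psi(v)\ge-\pi(v-v_0)$ for a fixed $v_0\in\mathcal G(T)$. Since $\pi(w-v)-\pi(v-v_0)$ is affine in $v$, the points $v$ with $\psi(v)+r(w-v)<1$ stay bounded when $w$ does. As $r$ is uniformly continuous on bounded sets, the set of $w$ at which the infimum vanishes is closed.

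We refer to [7] for descriptive set theory. A subset of a standard Borel space is *analytic* if it is a Borel image of a standard Borel space, and *coanalytic* if its complement is analytic. Analytic sets are stable under countable intersections and Borel preimages. A coanalytic set is *complete* if every coanalytic set is its preimage under a Borel map. Such a set is not analytic, hence not Borel. The well-founded trees on $\mathbb N$ form a complete coanalytic set [7, Theorem 27.1].

Let $E$ be a separable Banach space. The set $\mathbf F(E)$ of its nonempty closed subsets carries the Effros $\sigma$-algebra, generated by the sets $\{F:F\cap U\ne\emptyset\}$ with $U$ open. It is a standard Borel space, and there are Borel maps $d_n:\mathbf F(E)\to E$ such that $\{d_n(F):n\in\mathbb N\}$ is a dense subset of $F$ for every $F$ [7, Theorems 12.6 and 12.13].

The dual $E^*$ will carry its weak\* Borel structure, which is standard because its closed balls are compact and metrizable. Applying the Arsenin-Kunugui theorem to each ball gives the following.

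**Theorem 2.6 ([7, Theorem 18.18]).** *Let $P$ be a standard Borel space and $E$ be a separable Banach space. If a Borel subset of $P\times E^*$ has weak\* $\sigma$-compact sections over all points of $P$, then its projection on $P$ is Borel.*

## 3. Operators Indexed by Subsets of the Dyadic Tree

Let $\Lambda$ and $\Delta$ be the sets of finite and of infinite sequences of zeros and ones, and let $K=\Lambda\cup\Delta$. We write $t\preceq s$ if $t$ is an initial segment of $s$, and $t\prec s$ if in addition $t\neq s$. We denote by $s|n$ the initial segment of length $n$, with $s|n=s$ if $s$ is shorter.

For $t\in\Lambda$, let $\chi_t$ be the characteristic function of $K_t=\{s\in K:t\preceq s\}$. With the weakest topology making all the $\chi_t$ continuous, $K$ is compact and metrizable and $\Lambda$ is dense in it. The function $\chi_t-\chi_{t0}-\chi_{t1}$ is the characteristic function of $\{t\}$, so the points of $\Lambda$ are isolated. By the Stone-Weierstrass theorem, the $\chi_t$ span a dense subspace of $C(K)$.

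Our parameter space is the compact space $2^\Lambda$ of all subsets of $\Lambda$. Set
$$\mathcal W=\{A\subseteq\Lambda:\ \text{no }\tau\in\Delta\text{ has infinitely many initial segments in }A\}.$$
This set is complete coanalytic. Indeed, its complement is the projection of a Borel set. Moreover, the order embedding $(n_1,\dots,n_k)\mapsto0^{n_1}1\cdots0^{n_k}1$ induces a continuous map from trees on $\mathbb N$ to $2^\Lambda$, under which the preimage of $\mathcal W$ is the set of well-founded trees.

The first lemma adapts Stegall's construction [16] so as to obtain exact equalities and to place the finite nodes in a prescribed subspace.

**Lemma 3.1.** *Let $Y$ be a separable Banach space with nonseparable dual, and let $N\subseteq Y^*$ be a separable closed subspace such that $B_N$ is weak\* dense in $B_{Y^*}$. There exist a family $(f_t)_{t\in\Lambda}$ in $2B_Y$ and a weak\* continuous map $s\mapsto e_s$ from $K$ to $2B_{Y^*}$ such that $e_s\in N$ for $s\in\Lambda$ and*
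$$\langle e_s,f_t\rangle=\chi_t(s),\qquad\forall s\in K,\ t\in\Lambda.$$

**Proof.** By Riesz's lemma, there are unit vectors $(\zeta_\gamma)_{\gamma<\omega_1}$ in $Y^*$ with
$$\operatorname{dist}\big(\zeta_\gamma,\operatorname{span}(N\cup\{\zeta_\beta:\beta<\gamma\})\big)>\tfrac12.\tag{3}$$
The ball $B_{Y^*}$ is weak\* second countable. After discarding countably many of these vectors, we are therefore left with a set $\Omega$ such that every weak\* neighbourhood of a point of $\Omega$ contains uncountably many points of $\Omega$.

Let $(y_i)_{i\ge0}$ be dense in $Y$. Enumerate $\Lambda$ as $t_0,t_1,\dots$ by nondecreasing length, and abbreviate $e_{t_n},f_{t_n}$ to $e_n,f_n$. We choose inductively $z_n\in\Omega$ with increasing ordinal indices, $b_n\in z_n+N$, $f_n\in2B_Y$ and $e_n\in2B_N$ such that:

(i) $\|b_n-z_n\|\le1-2^{-n}$;

(ii) $\langle b_m,f_l\rangle=\langle e_m,f_l\rangle=\chi_{t_l}(t_m)$ for $l,m\le n$;

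(iii) $\langle e_n,y_i\rangle=\langle b_n,y_i\rangle$ for $i\le n$;

(iv) $|\langle b_n-b_j,y_i\rangle|\le2^{-n}$ for $i\le n$, if $t_j$ is the immediate predecessor of $t_n$.

Take any $b_0=z_0\in\Omega$. For $n\ge1$, the matrix $(\langle e_m,f_l\rangle)_{l,m<n}$ is triangular with unit diagonal. Hence there is a weak\*-to-norm continuous linear map $\Pi:Y^*\to\operatorname{span}\{e_m:m<n\}$ with $\langle\Pi v,f_l\rangle=\langle v,f_l\rangle$ for $l<n$. Let $t_j$ be the immediate predecessor of $t_n$. Choose $z_n\in\Omega$, of larger index than the previous ones, so weak\* close to $z_j$ that $\|\Pi(z_n-z_j)\|\le2^{-n}$ and
$$b_n=b_j+(z_n-z_j)-\Pi(z_n-z_j)$$
satisfies (iv). Then $b_n\in z_n+N$, condition (i) holds, and $\langle b_n,f_l\rangle=\chi_{t_l}(t_j)=\chi_{t_l}(t_n)$ for $l<n$.

For any $n\ge0$, the step is completed as follows. By (3), $b_n$ has distance greater than $1/2$ from the finite dimensional space $\operatorname{span}\{b_m,e_m:m<n\}$. Thus some $f_n\in2B_Y$ annihilates this space and satisfies $\langle b_n,f_n\rangle=1$. Let $F=\operatorname{span}\{f_i,y_i:i\le n\}$. The restrictions to $F$ of the elements of $B_N$ form a dense convex subset of $B_{F^*}$, which therefore contains the open unit ball. Since $\|b_n\|<2$, some $e_n\in2B_N$ agrees with $b_n$ on $F$. This gives (ii) and (iii).

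By (iii) and (iv), $|\langle e_m-e_n,y_i\rangle|\le2^{-n}$ whenever $t_n\preceq t_m$ and $i\le n$. Hence $(e_{\tau|n})_n$ has a weak\* limit $e_\tau$ for every $\tau\in\Delta$, and $|\langle e_s-e_n,y_i\rangle|\le2^{-n}$ for all $s\in K_{t_n}$ and $i\le n$. This proves continuity, and (ii) passes to the limit. □

Until Theorem 3.5, we fix $Y$, $N$ and a system as in the lemma. A suitable $N$ always exists, since $B_{Y^*}$ is weak\* separable.

For $y\in Y$, define $\hat y\in C(K)$ by $\hat y(s)=\langle e_s,y\rangle$. These functions are dense in $C(K)$, since $\hat f_t=\chi_t$. For a Borel probability measure $\mu$ on $K$, define $e_\mu\in Y^*$ by $\langle e_\mu,y\rangle=\int\hat y\,d\mu$. The map $\mu\mapsto e_\mu$ is affine, injective and weak\* continuous, so its range $Q$ is convex and weak\* compact. The function $p(y)=\max_K\hat y$ satisfies $p^*=\delta_Q$.

To each $A\subseteq\Lambda$ we associate the skew Borel kernel on $K\times K$
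$$a(s,t)=\begin{cases}1,&\text{if }t\in A\text{ and }t\prec s,\\-1,&\text{if }s\in A\text{ and }s\prec t,\\0,&\text{otherwise.}\end{cases}$$
We write $a(\mu,t)$ and $a(\mu,\nu)$ for its integrals, so that $a(\mu,\mu)=0$. For $t\in\Lambda$, the vector
$$u^A_t=1_A(t)(f_{t0}+f_{t1})-\sum_{s\in A,\ s\prec t}(f_s-f_{s0}-f_{s1})$$
satisfies $\hat u^A_t=a(\cdot,t)$. For fixed $t$, it is a locally constant function of $A$.

**Definition 3.2.** For $A\subseteq\Lambda$, define $k_A:Y\times Y^*\to\mathbb R\cup\{+\infty\}$ by
$$k_A(y,y^*)=\sup_{t\in\Lambda}\{\langle e_t,y\rangle+\langle y^*,u^A_t\rangle\}+\delta_Q(y^*),$$
and let $M_A:Y\rightrightarrows Y^*$ be the operator with graph $\{k_A=\pi\}$.

The function $k_A$ is convex and lower semicontinuous, and
$$k_A(y,e_\mu)=\sup_{t\in\Lambda}\{\hat y(t)+a(\mu,t)\},\qquad|k_A(y,e_\mu)-p(y)|\le1.\tag{4}$$
One may think of $M_A(y)$ as the set of optimal strategies in the symmetric game with payoff $\hat y(s)-\hat y(t)-a(s,t)$. A player gains one unit by stopping at a node of $A$ that precedes the opponent's choice. The next estimate shows that an optimal strategy has no atom at a branch meeting $A$ infinitely often.

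**Lemma 3.3.** *For every $A\subseteq\Lambda$, one has $k_A\ge\pi$. If $\tau\in\Delta$ has infinitely many initial segments in $A$, then, for all $y$ and $\mu$,*
$$k_A(y,e_\mu)\ge\langle e_\mu,y\rangle+\mu(\{\tau\})^2.$$

**Proof.** Let $\mu_n$ be the image of $\mu$ under $t\mapsto t|n$. Averaging in (4) with respect to $\mu_n$ gives
$$k_A(y,e_\mu)\ge\int\hat y\,d\mu_n+\frac12\iint\big(a(s,t|n)+a(t,s|n)\big)\,d\mu(s)\,d\mu(t).$$
The first term tends to $\langle e_\mu,y\rangle$. The integrand in the second term is nonnegative. Indeed, if $a(s,t|n)=-1$, then $s\in A$ and $s\prec t|n$, so that $s|n=s\prec t$ and $a(t,s|n)=1$. The case $a(t,s|n)=-1$ is symmetric. Finally, if $\tau|n\in A$, the integrand equals $2$ at $(\tau,\tau)$. Both assertions follow by letting $n\to\infty$, along these values of $n$ for the second one. □

**Proposition 3.4.** *The operators $M_A$ have the following properties.*

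(a) *The set $\{(A,y,y^*):y^*\in M_A(y)\}$ is closed in $2^\Lambda\times Y\times Q$, where $Q$ carries the weak\* topology.*

(b) *Each $M_A$ is maximal monotone, with domain $Y$ and range contained in $Q$.*

(c) *If $A\in\mathcal W$, then $M_A$ is of type (D).*

(d) *If $A\notin\mathcal W$, then $M_A$ is not of type (BR) for any equivalent norm on $Y$.*

**Proof.** (a) By Lemma 3.3, this set is defined by the inequalities
$$\langle e_t,y\rangle+\langle y^*,u^A_t\rangle\le\langle y^*,y\rangle,\qquad t\in\Lambda.\tag{5}$$
Both sides are continuous on $2^\Lambda\times Y\times Q$.

(b) If $v,v'\in\mathcal G(M_A)$, then
$$\pi\Big(\frac{v+v'}2\Big)\le k_A\Big(\frac{v+v'}2\Big)\le\frac{\pi(v)+\pi(v')}2,$$
that is, $\pi(v-v')\ge0$. Thus $M_A$ is monotone.

Fix $y\in Y$. The matrix $\hat y(s)-\hat y(t)-a(s,t)$, indexed by the nodes of length at most $n$, is skew. By the minimax theorem, there is a probability measure $\lambda_n$ on these nodes such that $y^*=e_{\lambda_n}$ satisfies (5) for all $t$ of length at most $n$. Any weak\* cluster point of $(e_{\lambda_n})$ belongs to $M_A(y)$. Hence $M_A(y)$ is nonempty, and by (5) it is convex and weak\* compact.

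Maximality now follows by a standard argument (see [13, Chapter 7]). Let $(y,y^*)$ be monotonically related to $\mathcal G(M_A)$ and let $z\in Y$. Any $q_n\in M_A(y+z/n)$ satisfies $\langle q_n,z\rangle\ge\langle y^*,z\rangle$. By (a), a weak\* cluster point of $(q_n)$ belongs to $M_A(y)$, and it satisfies the same inequality. Since $z$ is arbitrary, the separation theorem gives $y^*\in M_A(y)$.

(c) We know that $a(\cdot,t)$ is continuous for $t\in\Lambda$. If $t\in\Delta$, then $a(\cdot,t)$ vanishes outside a finite set of isolated points, because $A\in\mathcal W$, so it is again continuous. Being skew, $a$ is separately continuous. By dominated convergence, $a(\nu,\cdot)\in C(K)$ for every probability measure $\nu$.

By Theorem 2.2, it suffices to prove that $k_A^*(y^*,y^{**})\ge\langle y^{**},y^*\rangle$ on $Y^*\times Y^{**}$. If $y^*\notin Q$, the left-hand side is $+\infty$, by (4) and $p^*=\delta_Q$. If $y^*=e_\nu$ and $\varepsilon>0$, choose $y\in Y$ with $\|\hat y+a(\nu,\cdot)\|_\infty\le\varepsilon$. Then $k_A(y,e_\nu)\le\varepsilon$ and $\langle e_\nu,y\rangle\ge-a(\nu,\nu)-\varepsilon=-\varepsilon$. Therefore
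$$k_A^*(e_\nu,y^{**})\ge\langle e_\nu,y\rangle+\langle y^{**},e_\nu\rangle-k_A(y,e_\nu)\ge\langle y^{**},e_\nu\rangle-2\varepsilon.$$

(d) Let $\tau\in\Delta$ have infinitely many initial segments in $A$, and let $e_\mu\in M_A(y)$. By (4), $\langle e_\tau,y\rangle\le p(y)\le\langle e_\mu,y\rangle+1$. Taking the supremum over the graph, we obtain $\varphi_{M_A}(0,e_\tau)\le1$. If $M_A$ were of type (BR) for some equivalent norm, then taking $\beta$ small and $\alpha=2/\beta$ would place $e_\tau$ in the norm closure of the range of $M_A$.

However, Lemma 3.3 gives $\mu(\{\tau\})=0$, so that
$$\langle e_\tau-e_\mu,f_{\tau|n}\rangle=1-\mu(K_{\tau|n})\longrightarrow1.$$
Thus $\|e_\tau-e_\mu\|\ge1/2$ for every $e_\mu$ in the range of $M_A$. □

We now show that, when $Y$ is a dual space, all the $M_A$ can be obtained from operators of type (D) on the predual, including those with $A\notin\mathcal W$.

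**Theorem 3.5.** *Let $X$ be a Banach space such that $X^*$ is separable and $X^{**}$ is not. There is a family $(T_A)_{A\subseteq\Lambda}$ of maximal monotone operators of type (D) on $X$, with domains contained in $2B_X$, such that:*

(a) *if $A\in\mathcal W$, then $T_A$ is of type (D\*);*

(b) *if $A\notin\mathcal W$, then $T_A$ is not of type (BR\*) for any equivalent norm on $X$;*

(c) *for every open $U\subseteq X\times X^*$, the set $\{A:\mathcal G(T_A)\cap U\ne\emptyset\}$ is open in $2^\Lambda$.*

**Proof.** By Goldstine's theorem, the preceding construction applies with $Y=X^*$ and $N=X$. For a finitely supported probability measure $\lambda$ on $\Lambda$, we have $e_\lambda\in X$, and we set $u^A_\lambda=\sum_t\lambda(\{t\})u^A_t$. Define $h^0_A$ on $X\times X^*$ by
$$h^0_A(e_\lambda,y)=p(y-u^A_\lambda)$$
for such $\lambda$ and all $y\in X^*$, and by $h^0_A=+\infty$ elsewhere. It is well defined and convex, since $\lambda\mapsto e_\lambda$ is injective and both $e_\lambda$ and $u^A_\lambda$ are affine in $\lambda$. Moreover,
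$$h^0_A(e_\lambda,y)\ge\langle e_\lambda,y-u^A_\lambda\rangle=\langle e_\lambda,y\rangle-a(\lambda,\lambda)=\langle e_\lambda,y\rangle.$$
Its lower semicontinuous hull $h_A$ therefore majorizes $\pi$. Since $p^*=\delta_Q$, for all $(x^*,x^{**})\in X^*\times X^{**}$ we have
$$\begin{aligned}h_A^*(x^*,x^{**})&=\sup_{\lambda,y}\{\langle e_\lambda,x^*\rangle+\langle x^{**},y\rangle-p(y-u^A_\lambda)\}\\&=\sup_\lambda\{\langle e_\lambda,x^*\rangle+\langle x^{**},u^A_\lambda\rangle\}+\delta_Q(x^{**})=k_A(x^*,x^{**}).\end{aligned}$$
By Lemma 3.3 and Theorem 2.2, $\{h_A=\pi\}$ is the graph of a maximal monotone operator $T_A$ of type (D), whose domain lies in $2B_X$. By Theorem 2.3, $k_A\in\mathcal H_{\widetilde T_A^{-1}}$, so that
$$\overline T_A^{-1}=\widetilde T_A^{-1}=M_A.$$
Items (a) and (b) follow from Proposition 3.4.

To prove (c), we claim that $\mathcal G(T_A)$ meets $U$ if and only if there are $\lambda$, $y$ and $\varepsilon>0$ with
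$$B\big((e_\lambda,y);\varepsilon,\varepsilon\big)\subseteq U\qquad\text{and}\qquad p(y-u^A_\lambda)<\langle e_\lambda,y\rangle+\varepsilon^2.$$
Necessity holds because $h_A$ is the lower semicontinuous hull of $h^0_A$ and equals the continuous function $\pi$ on $\mathcal G(T_A)$. Sufficiency holds because $\varphi_{T_A}\le h_A\le h^0_A$ and $T_A$ is of type (BR). For fixed $\lambda,y,\varepsilon$, the condition is open in $A$, since $u^A_\lambda$ is locally constant. □

**Remark 3.6.** For $X=c_0(\Lambda)$ the construction is explicit. One can take for $f_t$ the coordinate functionals, and for $e_s\in\ell_\infty(\Lambda)$ the characteristic function of the set of finite initial segments of $s$.

## 4. The Complexity of the Classes

In this section, except in Corollary 4.7, $X$ is a Banach space with separable dual. Set $E=X\times X^*$ and $Z=E^*=X^*\times X^{**}$. Identifying operators with their graphs, we denote by
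$$\mathbf D^*\subseteq\mathbf{BR}^*\subseteq\mathbf D\subseteq\mathbf F(E)$$
the sets of operators of types (D\*), (BR\*) and (D), respectively.

**Proposition 4.1.** *The set $\mathbf D$ is Borel.*

**Proof.** By Theorem 2.4(a) and Remark 2.5, $F\in\mathbf D$ if and only if $\pi(d_n(F)-d_m(F))\ge0$ for all $n,m$, and $\inf_nr(w-d_n(F))=0$ for all $w$ in a fixed countable dense subset of $E$. □

For $T\in\mathbf D$ and $v\in Z$, set
$$g_T(v)=\varphi_{\widetilde T^{-1}}(v)-\pi(v)=\sup_n\{\langle d_n(T),v\rangle-\pi(d_n(T))\}-\pi(v),\tag{6}$$
where the second equality comes from Theorem 2.3. The function $g_T$ is nonnegative and norm lower semicontinuous, and it vanishes exactly on $\mathcal G(\widetilde T^{-1})$. For $w\in Z$ and $\alpha,\beta>0$, define
$$\rho(T,w)=\inf_{v\in Z}\{g_T(v)+r(w-v)\},\qquad m_{\alpha,\beta}(T,w)=\inf_{v\in B(w;\alpha,\beta)}g_T(v).$$

**Lemma 4.2.** *The functions $(T,v)\mapsto g_T(v)$, $\rho$ and $m_{\alpha,\beta}$ are Borel on $\mathbf D\times Z$.*

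**Proof.** Call $\psi:Z\to\mathbb R\cup\{+\infty\}$ *admissible* if $\{\psi<c\}$ is weak\* $\sigma$-compact for every real $c$. Weak\* lower semicontinuous functions are admissible. So are translates, countable infima and finite sums of admissible functions. For sums, this follows from
$$\{\psi_1+\psi_2<c\}=\bigcup_{b\in\mathbb Q}\{\psi_1<b\}\cap\{\psi_2<c-b\}.$$
If $(c_j)$ is norm dense in $X^*$, then, for either choice of sign,
$$\pm\pi(v^*,v^{**})=\inf_j\{\pm\langle v^{**},c_j\rangle+\|v^{**}\|\,\|v^*-c_j\|\}.$$
Each function in braces is weak\* lower semicontinuous. Hence $\pi$ and $-\pi$ are Borel and admissible.

By (6), $g_T(v)$ is jointly Borel, and $g_T$ and $g_T+r(w-\cdot)$ are admissible. The sets $B(w;\alpha,\beta)$ are weak\* $\sigma$-compact as well. Theorem 2.6, applied with $P=\mathbf D\times Z$, shows that $\{\rho<c\}$ and $\{m_{\alpha,\beta}<c\}$ are Borel. □

**Lemma 4.3.** *Let $T\in\mathbf D$ and let $V$ be a norm dense subset of $Z$.*

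(a) *$T\in\mathbf D^*$ if and only if $\rho(T,w)=0$ for all $w\in V$.*

(b) *$T\in\mathbf{BR}^*$ if and only if, for all $w\in V$ and all positive rationals $\varepsilon,\alpha,\beta$,*
$$m_{\varepsilon,\varepsilon}(T,w)<\alpha\beta\quad\Longrightarrow\quad m_{\varepsilon+\alpha,\varepsilon+\beta}(T,w)=0.\tag{7}$$

**Proof.** (a) Apply Theorem 2.4(b) and Remark 2.5 to $\widetilde T^{-1}$.

(b) Necessity follows from the definition of type (BR). Conversely, assume (7). We first show that, for all $v\in Z$ and all real $\alpha,\beta>0$,
$$g_T(v)<\alpha\beta\quad\Longrightarrow\quad m_{\alpha,\beta}(T,v)=0.\tag{8}$$
Choose positive rationals $\alpha',\beta',\varepsilon$ with $g_T(v)<\alpha'\beta'$, $\alpha'+2\varepsilon<\alpha$ and $\beta'+2\varepsilon<\beta$. Take $w\in V\cap B(v;\varepsilon,\varepsilon)$. By (7), $g_T$ has infimum zero on $B(w;\varepsilon+\alpha',\varepsilon+\beta')$, which is contained in $B(v;\alpha,\beta)$. This proves (8).

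Now let $g_T(v)<\alpha\beta$, choose $\alpha',\beta',\varepsilon$ as above, and set $\varepsilon_n=2^{-n}\varepsilon$. Repeated use of (8) gives points $v_n$ with
$$v_1\in B(v;\alpha',\beta'),\qquad v_{n+1}\in B(v_n;\varepsilon_n,\varepsilon_n),\qquad g_T(v_n)<\varepsilon_n^2.$$
They converge in norm to a point of $B(v;\alpha,\beta)$ at which $g_T$ vanishes. Thus $\widetilde T^{-1}$ is of type (BR). □

**Theorem 4.4.** *Let $X$ be a Banach space with separable dual.*

(a) *If $X^{**}$ is separable, then $\mathbf D^*$ and $\mathbf{BR}^*$ are Borel.*

(b) *If $X^{**}$ is not separable, then $\mathbf D^*$ and $\mathbf{BR}^*$ are complete coanalytic. Moreover, every analytic subset of $\mathbf F(E)$ containing $\mathbf D^*$ contains an operator of type (D), with bounded domain, that is not of type (BR\*) for any equivalent norm on $X$.*

**Proof.** (a) Take a countable $V$ in Lemma 4.3, and use Proposition 4.1 and Lemma 4.2.

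(b) With $V=Z$, the same results show that $\mathbf D\setminus\mathbf D^*$ and $\mathbf D\setminus\mathbf{BR}^*$ are projections of Borel subsets of $\mathbf D\times Z$. Hence both classes are coanalytic. By Theorem 3.5, the map $A\mapsto T_A$ is Borel and the preimage of either class is $\mathcal W$. Hence both are complete.

If $\mathbf A\supseteq\mathbf D^*$ is analytic, then $\{A:T_A\in\mathbf A\}$ is an analytic set containing $\mathcal W$. Since $\mathcal W$ is not analytic, this set contains some $A\notin\mathcal W$, and $T_A$ has the required properties. □

We next apply the theorem to the density property (2). The resulting statement makes no reference to Borel structures. For $S\in\mathbf D$, write $\Sigma(S)=\operatorname{cl}(\mathcal G(\widetilde S)+\mathcal G(-\widetilde J))$.

**Corollary 4.5.** *Let $X$ be a Banach space with separable dual. The following statements are equivalent:*

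(a) *$X^{**}$ is separable;*

(b) *there is a countable $V\subseteq X^{**}\times X^*$ such that every operator $S$ of type (D) with $V\subseteq\Sigma(S)$ is of type (D\*);*

(c) *there is a countable $V\subseteq X^{**}\times X^*$ such that every operator $S$ of type (D) with $V\subseteq\Sigma(S)$ is of type (BR\*).*

**Proof.** Recall that $\widetilde J^{-1}$ is the duality mapping of $X^*$ [5]. After exchanging the two coordinates, $\Sigma(S)$ is therefore the norm closure of $\{g_S=0\}+\{r=0\}$ in $Z$.

(a) $\Rightarrow$ (b) Take $V$ dense. If $V\subseteq\Sigma(S)$, then $\rho(S,\cdot)$ vanishes on the dense set $\{g_S=0\}+\{r=0\}$, and Lemma 4.3(a) applies.

(b) $\Rightarrow$ (c) This follows from (1).

(c) $\Rightarrow$ (a) A point $w$ belongs to $\Sigma(S)$ if and only if, for every $n\geq1$, there are $v,z\in Z$ with $g_S(v)=r(z)=0$ and $\|w-v-z\|<1/n$. Hence $\{S\in\mathbf D:V\subseteq\Sigma(S)\}$ is analytic. It contains $\mathbf D^*$, by Theorem 2.4(a) applied to $\widetilde S^{-1}$, and by assumption it is contained in $\mathbf{BR}^*$. By Theorem 4.4(b), $X^{**}$ is separable. □

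Since $\Sigma(S)$ is closed, countable sets can be replaced by norm separable ones. For instance, given any separable subspace of $\ell_\infty\times\ell_1$, there is an operator $S$ of type (D) on $c_0$, not of type (BR\*), such that $\Sigma(S)$ contains that subspace.

The example in [3] is linear. The next result shows that no family of linear operators could replace the one in Theorem 3.5.

**Proposition 4.6.** *Let $X$ be a Banach space with separable dual. The operators in $\mathbf D^*$ whose graph is a linear subspace form a Borel set.*

**Proof.** Let $T\in\mathbf D$ have linear graph $L$, and let $C_T$ be the weak\* closure in $Z$ of
$$\{(x^*,x):\ (x,x^*)\in L,\ \|(x,x^*)\|<1\}.$$
We claim that $T\in\mathbf D^*$ if and only if $g_T$ vanishes on $C_T$.

Since $\pi$ is a nonnegative continuous quadratic form on $L$, there are a Hilbert space $H$ and a bounded linear map $\iota:L\to H$ with dense range such that $\pi(z)=\|\iota z\|^2$ on $L$. In particular, $\sigma_T=\pi+\delta_L$. Identify $L^{**}$ with $L^{\perp\perp}\subseteq E^{**}$. By the theorems of Goldstine and Mazur, each $\xi\in L^{**}$ is the weak\* limit of a bounded net $z_i=(x_i,x_i^*)$ in $L$ such that $\iota z_i\to\iota^{**}\xi$ in norm. Together with the weak\* lower semicontinuity of $\|\iota^{**}(\cdot)\|^2$, this gives
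$$\sigma_T^{**}(\xi)=\|\iota^{**}\xi\|^2\ \text{ on }L^{**},\qquad\sigma_T^{**}=+\infty\ \text{ elsewhere}.$$

For $\xi=(x^{**},x^{***})\in L^{**}$, set $R\xi=(x^{***}|_X,x^{**})\in Z$. By polarization, for $z=(x,x^*)\in L$,
$$\langle x,x_i^*\rangle+\langle x_i,x^*\rangle=2(\iota z\,|\,\iota z_i),$$
and in the limit $\langle z,R\xi\rangle=2(\iota z\,|\,\iota^{**}\xi)$. Since $\iota$ has dense range, it follows that $\sigma_T^*(R\xi)=\|\iota^{**}\xi\|^2$. Taking $z=z_i$ and passing to the limit again, we obtain $\pi(\xi)+\pi(R\xi)=2\|\iota^{**}\xi\|^2$. Therefore
$$\sigma_T^{**}(\xi)-\pi(\xi)=-g_T(R\xi),\qquad\forall\xi\in L^{**}.$$
By Theorem 2.4(b), applied to $\widetilde T^{-1}$ and $\sigma_T^*$, we have $T\in\mathbf D^*$ if and only if $g_T\circ R$ vanishes on $L^{**}$. This function is homogeneous of degree two and $R(B_{L^{**}})=C_T$, which proves the claim.

Linearity of the graph is a Borel condition, as it can be checked on rational combinations of the points $d_n(T)$. The relation $v\in C_T$ is Borel too, as it can be expressed through these points and a metric for the weak\* topology of $B_Z$. Finally, $C_T\cap\{g_T>0\}$ is weak\* $\sigma$-compact, by (6) and the admissibility of $\pi$. By Theorem 2.6, the linear operators in $\mathbf D\setminus\mathbf D^*$ form a Borel set, and the result follows. □

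Finally, for a separable space, the separability of the dual plays the same role for type (D) as that of the bidual plays in Corollary 4.5.

**Corollary 4.7.** *Let $X$ be a separable Banach space. Then $X^*$ is separable if and only if there is a countable $V\subseteq X\times X^*$ such that every maximal monotone operator $T$ with $V\subseteq\operatorname{cl}(\mathcal G(T)+\mathcal G(-J))$ is of type (D).*

**Proof.** If $X^*$ is separable, any countable dense $V$ works, by Theorem 2.4(a) and Remark 2.5.

Otherwise, let $V$ be countable and apply Proposition 3.4 with $Y=X$. By item (a) of that proposition and the argument used in Corollary 4.5, the set of all $A$ with $V\subseteq\operatorname{cl}(\mathcal G(M_A)+\mathcal G(-J))$ is analytic. It contains $\mathcal W$, by item (c) and Theorem 2.4(a). Hence it also contains some $A\notin\mathcal W$. The corresponding operator $M_A$ is maximal monotone but not of type (BR), and therefore not of type (D). □
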